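# TD(λ) beyond Stationarity: Worst-Case Loss Bounds and the Universal Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference learning predicts discounted returns from a single data stream, but most of its theory requires that stream to be a mixing Markov chain. Schapire and Warmuth (1996) obtained loss bounds on arbitrary sequences by modifying the update, leaving Sutton's original TD(λ) uncovered. We settle the question for the original algorithm, for every discount $\gamma\in[0,1)$ and trace parameter $\lambda\in[0,1]$. As the step-size decreases, its worst-case long-run loss ratio against the best linear predictor tends to exactly

$$C=\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}.$$

For $0<\gamma,\lambda<1$, this is smaller than the classical approximation factor for stationary chains. Our bound holds for step-sizes up to $\frac1{10}(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$. This range is optimal up to an absolute constant, since larger step-sizes cause divergence on a finite ergodic chain with on-policy data. Throughout the range, we also prove exponential stability under conditional excitation and finite-time value-error bounds. Neither result uses a projection or knowledge of a mixing time.

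## 1. Introduction

An agent that learns while it operates must predict future rewards from data whose distribution it neither knows nor holds fixed. The TD(λ) algorithm of Sutton (1988) is the standard method for this task. With linear function approximation, it processes each observation once, at a cost linear in the number of features.

For an ergodic Markov chain, Tsitsiklis and Van Roy (1997) proved convergence and compared the limit with the best linear approximation of the value function. The sharpened form of their bound (see Van Roy, 1998) multiplies the best squared error by $1/(1-k_0^2)$, where $k_0=\gamma(1-\lambda)/(1-\gamma\lambda)$. Finite-time results followed. Bhandari et al. (2018) use a projection, while Srikant and Ying (2019) and Durmus et al. (2021) require a step-size that is small relative to the mixing rate. Lee and Orabona (2026) obtain robust and fast rates for unprojected TD(0), with a schedule set using the mixing time. Instance-independent step-sizes are known for TD(0) with independent samples (Lakshminarayanan and Szepesvári, 2018; Samsonov et al., 2024).

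A second line of work makes no statistical assumptions. The least mean squares (LMS) algorithm competes with the best linear predictor on every sequence (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Schapire and Warmuth (1996) extended this theory to discounted returns, but for an implicit rule, TD\*(λ), which evaluates the next observation with the updated weights. It remained open whether Sutton's rule has such guarantees. The distinction matters because TD(λ) is sensitive to its step-size in practice (Dabney and Barto, 2012; Tamar et al., 2014).

Our results parallel the analysis of momentum LMS by Jin, Zheng and Guo (2026). They enlarge the state to absorb the momentum and study the resulting first-order recursion without averaging over a stationary law. Excitation is then needed for parameter convergence, but not for prediction. An eligibility trace is an exponentially weighted memory of the same kind. We show that a suitable enlarged state turns TD(λ) into an exact LMS-type recursion. The contributions are as follows.

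- First, we determine the largest step-size that is safe on every stream, up to an absolute constant. It has order $(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}$. Under conditional excitation, the whole safe range is exponentially stable.

- Second, we prove a loss bound for Sutton's TD(λ) on arbitrary sequences and arbitrary adapted processes. Its leading constant is optimal for every $(\gamma,\lambda)$.

- Finally, for Markov chains we improve the classical approximation factor. We also obtain a finite-time bound in which the mixing time enters only a lower-order term.

Section 2 formulates the problem, and Section 3 constructs the enlarged state. Section 4 states the main results, Section 5 applies them to Markov chains, and Section 6 concludes. The Appendix contains the proofs.

## 2. Problem formulation

At time $t=0,1,\ldots$, the learner sees a feature vector $\varphi_t\in\mathbb R^d$, makes a prediction $\hat v_t$, and receives a reward $r_{t+1}$. The quantity to be predicted satisfies

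$$v_t=\mathbb E[r_{t+1}+\gamma v_{t+1}\mid\mathcal F_t],\tag{1}$$

where $\{\mathcal F_t\}$ is a filtration. Its innovation is $m_t=r_{t+1}+\gamma v_{t+1}-v_t$, so that $\mathbb E[m_t\mid\mathcal F_t]=0$.

### 2.1 Notations and assumptions

**Notations.** The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. For a step-size $\alpha>0$, put

$$\beta=\gamma\lambda,\qquad g=1-\gamma,\qquad b=1-\beta,\qquad \bar\alpha=g^{1/2}b^{3/2},\qquad \rho=\alpha/\bar\alpha,$$

$$C=\frac{(1-\gamma\beta)^2}{(1-\gamma^2)(1-\beta^2)}.$$

Since $g\le b\le1$, we have $\alpha/b\le\alpha/b^2\le\rho$.

**Assumption 1.** The processes $\{\varphi_t\}$, $\{r_t\}$ and $\{v_t\}$ are adapted and square integrable, (1) holds, and $\|\varphi_t\|\le1$.

**Remark 1.** Every deterministic sequence with $\|\varphi_t\|\le1$ and bounded rewards satisfies Assumption 1, with $v_t=\sum_{j\ge0}\gamma^jr_{t+j+1}$ and $m_t=0$. This is the model of Schapire and Warmuth. Markov, partially observed and feedback-controlled processes are also included.

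The following form of the conditional excitation condition of Guo (1990) is used only in Theorem 1(ii).

**Assumption 2.** There are an integer $h\ge1$ and a constant $\kappa>0$ such that, for all $t$,

$$\mathbb E\Big[\sum_{j=t+1}^{t+h}\varphi_j\varphi_j^\top\Bigm|\mathcal F_t\Big]\succeq\kappa I\quad\text{a.s.}$$

## 3. The TD(λ) Algorithm

**Algorithm 1 (Sutton, 1988).** Start from a deterministic $\theta_0$ and $z_{-1}=0$. For $t\ge0$, compute

$$\begin{aligned}
\hat v_t&=\varphi_t^\top\theta_t, & z_t&=\beta z_{t-1}+\varphi_t,\\
\delta_t&=r_{t+1}+\gamma\varphi_{t+1}^\top\theta_t-\hat v_t,\qquad & \theta_{t+1}&=\theta_t+\alpha\delta_tz_t.
\end{aligned}$$

The trace satisfies $\|z_t\|\le1/b$. To allow the analysis to start at an intermediate time, the identities below permit any $z_{-1}$ with $\|z_{-1}\|\le1/b$.

Fix a horizon $n$ and a comparator $u\in\mathbb R^d$, and define

$$e_t=v_t-\hat v_t,\qquad f_t=v_t-\varphi_t^\top u.$$

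Let $\bar\delta_t=\delta_t$ for $t<n$ and $\bar\delta_n=e_n$, as if the target were revealed at time $n$. We adjoin to the state the variable

$$\Lambda_t=\bar\delta_t+\beta\Lambda_{t+1},\qquad\Lambda_{n+1}=0,$$

and set

$$\vartheta_t=\theta_t+\alpha\beta\Lambda_tz_{t-1}\quad(0\le t\le n),\qquad \vartheta_{n+1}=\theta_n+\alpha e_nz_n.$$

For $0\le t\le n$, we have $\vartheta_{t+1}=\theta_t+\alpha\Lambda_tz_t$. Hence the trace disappears from the update:

$$\vartheta_{t+1}=\vartheta_t+\alpha\Lambda_t\varphi_t.\tag{2}$$

Moreover, $\varphi_t^\top(\vartheta_t-u)=f_t-e_t+\alpha\beta\Lambda_t\varphi_t^\top z_{t-1}$. Expanding squares in (2) therefore gives

$$\|\vartheta_{n+1}-u\|^2-\|\vartheta_0-u\|^2=\sum_{t=0}^n\big[2\alpha(f_t-e_t)\Lambda_t+\alpha^2q_t\Lambda_t^2\big],\tag{3}$$

where $q_t=\|\varphi_t\|^2+2\beta\varphi_t^\top z_{t-1}\le(1+\beta)/b$.

Finally, $\hat v_{t+1}=\varphi_{t+1}^\top\theta_t+\alpha\delta_t\varphi_{t+1}^\top z_t$, so

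$$e_t-\gamma e_{t+1}=\delta_t-m_t+\eta_t,\qquad \eta_t=\alpha\gamma(\varphi_{t+1}^\top z_t)\delta_t.\tag{4}$$

**Remark 2.** The variable $\Lambda_t$ is the λ-return error of the forward view of TD(λ) (Sutton and Barto, 2018). It depends on future data and is used only in the analysis. The squared-distance potential is the one used by Cesa-Bianchi et al. and by Schapire and Warmuth. The term $\eta_t$ is absent for TD\*(λ), and it determines the step-size threshold of Sutton's rule.

## 4. Main Results

The transition matrices of Algorithm 1 are

$$\Phi(n,i)=A_{n-1}\cdots A_i,\qquad A_t=I-\alpha z_t(\varphi_t-\gamma\varphi_{t+1})^\top,\qquad\Phi(i,i)=I.$$

**Theorem 1.** Let $\{\varphi_t\}$ be adapted with $\|\varphi_t\|\le1$, and let $\alpha\le\bar\alpha/10$.

(i) On every sample path, $\|\Phi(n,i)\|\le2$ for all $n\ge i\ge0$.

(ii) Under Assumption 2, for every unit vector $x$ and every $p\ge2$,

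$$\mathbb E\|\Phi(n,i)x\|^p\le2^p\,4^{-\lfloor(n-i)/H\rfloor},\qquad H=h\Big\lceil\frac{400}{\kappa}\Big(\frac b{g\alpha}+\frac{\alpha h^2}{b^2}\Big)\Big\rceil.$$

The excitation constants affect the decay rate, but the admissible step-sizes do not depend on $h$, $\kappa$, $p$ or $d$. In particular, one step-size gives exponential stability on every finite irreducible chain whose features have norm at most one and span $\mathbb R^d$.

### 4.1 The Case of Larger Step-Sizes

**Theorem 2.** Let $\alpha>40\bar\alpha$. There exist a finite irreducible aperiodic Markov chain, features in the unit ball of $\mathbb R^2$, and an initial state and weight vector with the following property. All rewards are zero, yet almost surely both $\|\theta_t\|$ and $|\hat v_t|$ grow exponentially in $t$ along a subsequence.

The largest universally stable step-size thus lies between $\bar\alpha/10$ and $40\bar\alpha$. Its order is $\sqrt{1-\gamma}$ at $\lambda=0$ and $(1-\gamma)^2$ at $\lambda=1$. The example is on-policy, and its value function is exactly representable.

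### 4.2 Prediction Analysis

No excitation is required in this subsection.

**Theorem 3.** Under Assumption 1, let $\alpha\le\bar\alpha/10$. For every $n$ and every $u\in\mathbb R^d$,

$$\mathbb E\sum_{t=0}^n(v_t-\hat v_t)^2\le e^{30\rho}\,C\Big\{\mathbb E\sum_{t=0}^n(v_t-\varphi_t^\top u)^2+\frac{2\|\theta_0-u\|^2}{\alpha}+10\rho\,\mathbb E\sum_{t=0}^{n-1}m_t^2\Big\}.\tag{5}$$

For an individual sequence, the expectations and the last term disappear. This is the desired worst-case bound for Sutton's rule.

For example, take $\lambda=1$, so that $C=1$. Suppose that some $u$ has loss at most $K$ and $\|\theta_0-u\|\le U$. Choosing $\rho=\min\{1/10,\,U/(g\sqrt K)\}$ gives

$$\sum_{t=0}^n(v_t-\hat v_t)^2\le K+O\Big(\frac{U\sqrt K}{1-\gamma}+\frac{U^2}{(1-\gamma)^2}\Big).$$

No step-size gives a leading constant below $C$.

**Theorem 4.** For every $\alpha>0$ and $C'<C$, there are a two-periodic sequence with scalar features $|\varphi_t|\le1$ and a comparator $u$ of positive average loss such that, for every $\theta_0$,

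$$\liminf_{n\to\infty}\frac{\sum_{t\le n}(v_t-\hat v_t)^2}{\sum_{t\le n}(v_t-\varphi_tu)^2}>C'.$$

**Remark 3.** For TD\*(λ) on a deterministic sequence, (4) holds with $\eta_t=0$. The proof of Theorem 3 then gives a loss bound for every $\alpha<b$, with $e^{30\rho}$ replaced by $(1-\alpha/b)^{-2}$. Whenever $40\bar\alpha<\alpha<b$, the modified rule is therefore safe while the original rule can diverge. The endpoint constants, $1/(1-\gamma^2)$ at $\lambda=0$ and $1$ at $\lambda=1$, already appear in Schapire and Warmuth's analysis of the modified rule.

## 5. Application to Markov Chains

Let $\{X_t\}$ be a finite irreducible Markov chain with transition matrix $P$ and stationary law $\pi$. Let $\varphi_t=\varphi(X_t)$ have norm at most one, and let $r_{t+1}=r(X_t,X_{t+1})\in[-1,1]$.

Write $V$ for the value function, $V_u=\varphi(\cdot)^\top u$, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. A TD(λ) fixed point is a vector $\theta^*$ for which $(I-\beta P)^{-1}(I-\gamma P)(V-V_{\theta^*})$ is orthogonal in $L^2(\pi)$ to every $V_u$.

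**Theorem 5.** (i) Every fixed point satisfies

$$\|V-V_{\theta^*}\|_\pi^2\le C\min_u\|V-V_u\|_\pi^2.$$

(ii) Suppose that $\max_x\|P^j(x,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor j/\tau\rfloor}$ for all $j$, where $\tau\ge1$ is an integer. Let $n\ge2$ satisfy $\tau\lceil\log_2n\rceil\le n$. Take $\alpha=\bar\alpha/(10\sqrt n)$ and $\bar\theta=n^{-1}\sum_{t<n}\theta_t$. Then, for every initial law and every $u$,

$$\big(\mathbb E\|V-V_{\bar\theta}\|_\pi^2\big)^{1/2}\le\sqrt C\,\|V-V_u\|_\pi+O\Big(n^{-1/4}+\frac{\tau\log n}{\sqrt n}\Big).$$

The implied constant depends only on $\gamma$, $\lambda$, $\|\theta_0\|$ and $\|u\|$.

**Remark 4.** We have $C=1/(1-k_1^2)$ with $k_1=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. Since $k_1<k_0$ for $0<\gamma,\lambda<1$, part (i) strictly improves the classical factor. The two-state example in the proof of Theorem 4 attains equality.

**Remark 5.** When $V$ is representable, part (ii) gives mean squared error $O(n^{-1/2}+\tau^2\log^2n/n)$. Neither the step-size nor the leading term involves $\tau$, and no projection is used. This bound is in expectation and measures distance to $V$. It does not subsume the high-probability and curvature-dependent results of Lee and Orabona (2026), which concern the fixed point.

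## 6. Conclusion

Sutton's TD(λ) admits worst-case loss bounds without modification. Absorbing the trace into an enlarged state yields the exact leading constant and the correct order of the universal step-size, for all $\gamma$ and $\lambda$. The same argument gives stability under conditional excitation and removes the mixing time from the choice of step-size. We have not determined the numerical value of the threshold between $\bar\alpha/10$ and $40\bar\alpha$.

## Appendix. Proofs

### A.1 Two lemmas

**Lemma 1.** Let $S$ be a linear operator of norm at most one on a real Hilbert space with norm $|\cdot|$. Put $M=(I-\gamma S)^{-1}(I-\beta S)$. For a vector $D$, let

$$J=\langle MD,D\rangle,\qquad w=(I-\gamma S^*)^{-1}D.$$

With $c=(1-\beta^2)/(1-\gamma\beta)\in[1,2]$, we have

$$c|D|^2+\frac{|MD|^2}{cC}\le2J,\tag{6}$$

$$gb|w|^2\le J,\qquad(1+\beta)|D|^2\le2J.\tag{7}$$

*Proof.* Write $D=x-\gamma Sx$, so that $MD=x-\beta Sx$. On expanding the following expression, the terms in $\langle x,Sx\rangle$ cancel:

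$$2(1-\gamma\beta)J-(1-\beta^2)|D|^2-(1-\gamma^2)|MD|^2=(\gamma-\beta)^2\big(|x|^2-|Sx|^2\big)\ge0.$$

Dividing by $1-\gamma\beta$ gives (6).

Next, $M=\lambda I+(1-\lambda)(I-\gamma S)^{-1}$, so

$$J=\lambda|D|^2+(1-\lambda)\langle w,D\rangle.$$

Since $|w-D|\le\gamma|w|$, we have $|D|\ge g|w|$ and $\langle w,D\rangle\ge g|w|^2$. Therefore $J\ge g(\lambda g+1-\lambda)|w|^2=gb|w|^2$.

The same inequality gives $|D|\le(1+\gamma)|w|$ and

$$2\langle w,D\rangle\ge|D|^2+(1-\gamma^2)|w|^2\ge\frac{2|D|^2}{1+\gamma}.$$

Hence $J\ge\frac{1+\beta}{1+\gamma}|D|^2$, which completes (7). ∎

We apply this lemma to random sequences $x=(x_0,\ldots,x_n)$, with inner product $\langle x,y\rangle=\mathbb E\sum_tx_ty_t$. Let $S$ be the forward shift, with $(Sx)_t=x_{t+1}$ for $t<n$ and $(Sx)_n=0$. Set the last coordinates of $m$ and $\eta$ to zero, and define

$$\sigma=|m|,\qquad\Lambda^m=(I-\beta S)^{-1}m,\qquad D=\Lambda-\Lambda^m.$$

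Let $J$ and $w$ correspond to this $D$. Since $\bar\delta-m=(I-\beta S)D$, equation (4) and the definition of $\bar\delta_n$ give

$$e=MD+(I-\gamma S)^{-1}\eta.\tag{8}$$

We also have

$$|\eta|\le\frac\alpha b|\bar\delta|,\qquad|\bar\delta|\le(1+\beta)|D|+\sigma\le2\sqrt J+\sigma.\tag{9}$$

As $\|(I-\gamma S)^{-1}\|\le1/g$, it follows that

$$|e|\le|MD|+\rho\sqrt{b/g}\,|\bar\delta|.\tag{10}$$

**Lemma 2.** Under Assumption 1,

$$\mathbb E\|\vartheta_{n+1}-u\|^2+\alpha(2-9\rho)J\le\mathbb E\|\vartheta_0-u\|^2+2\alpha\langle f,D\rangle+3\alpha\rho\sigma^2.\tag{11}$$

*Proof.* The variable $f_t-e_t=\varphi_t^\top(\theta_t-u)$ is $\mathcal F_t$-measurable, and $\Lambda_t^m$ is a linear combination of the $m_j$ with $j\ge t$. Thus $\langle f-e,\Lambda^m\rangle=0$. By (8),

$$\langle f-e,\Lambda\rangle=\langle f,D\rangle-J-\langle\eta,w\rangle.$$

By (7) and (9),

$$2|\langle\eta,w\rangle|\le2\rho\sqrt J\,(2\sqrt J+\sigma)\le5\rho J+\rho\sigma^2.$$

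Orthogonality of martingale differences gives $|\Lambda^m|^2\le\sigma^2/(1-\beta^2)$. Hence

$$\alpha\,\mathbb E\sum_tq_t\Lambda_t^2\le\frac{2\alpha(1+\beta)}b\big(|D|^2+|\Lambda^m|^2\big)\le\frac{4\alpha}bJ+\frac{2\alpha}{b^2}\sigma^2\le4\rho J+2\rho\sigma^2.$$

Substituting these relations into the expectation of (3) proves (11). ∎

### A.2 Proof of Theorem 1

Relabel time $i$ as $0$ and fix a sample path. Take $r=v=0$, $u=0$ and $\theta_0=x$, so that $f=m=0$ and $\Lambda=D$. By (7),

$$\|\vartheta_0\|^2\le2\|x\|^2+2(\alpha/b)^2D_0^2\le2\|x\|^2+4\alpha\rho J.$$

Lemma 2, applied to this deterministic sequence, yields

$$\|\vartheta_{n+1}\|^2+0.7\alpha J\le2\|x\|^2.$$

Here $\vartheta_{n+1}=(I-\alpha z_n\varphi_n^\top)\theta_n$ and $\alpha\|z_n\|\le0.1$. Thus $\|\theta_n\|\le\sqrt2\|x\|/0.9\le2\|x\|$, proving (i).

The same inequality gives $J\le3\|x\|^2/\alpha$. Since $cC=(1-\gamma\beta)/(1-\gamma^2)\le b/g$, inequality (6) gives $|MD|^2\le2bJ/g$. Using (9) and (10), and letting $n\to\infty$, we obtain the pathwise bounds

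$$\sum_t\delta_t^2\le\frac{12\|x\|^2}\alpha,\qquad\sum_t(\varphi_t^\top\theta_t)^2\le\frac{8b\|x\|^2}{g\alpha}.$$

For $kh<j\le(k+1)h$, the Cauchy–Schwarz inequality gives

$$(\varphi_j^\top\theta_{kh})^2\le2(\varphi_j^\top\theta_j)^2+\frac{2\alpha^2h}{b^2}\sum_{t=kh}^{(k+1)h-1}\delta_t^2.$$

Sum over $j$ and $k$, and apply Assumption 2. For any $\mathcal F_0$-measurable $x$,

$$\sum_{k\ge0}\mathbb E\big[\|\theta_{kh}\|^2\mid\mathcal F_0\big]\le W\|x\|^2,\qquad W=\frac1\kappa\Big(\frac{16b}{g\alpha}+\frac{24\alpha h^2}{b^2}\Big).$$

By (i), $\|\theta_H\|^2\le4\|\theta_{kh}\|^2$ whenever $kh\le H$. Since $H/h\ge16W$, averaging over these $k$ gives

$$\mathbb E\big[\|\theta_H\|^2\mid\mathcal F_0\big]\le\|x\|^2/4.$$

Iterating over blocks of length $H$, and using (i) on the final incomplete block, proves (ii) for $p=2$. For a unit vector $x$ and $p>2$, use $\|\Phi x\|^p\le2^{p-2}\|\Phi x\|^2$. ∎

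### A.3 Proof of Theorem 2

All rewards are zero. Call a finite sequence $\varphi_0,\ldots,\varphi_{N-1}$, followed by zero features, *expanding* if some $\theta_0$ satisfies

$$\varphi_0^\top\theta_0\ne0,\qquad\|\theta_N\|>\|\theta_0\|.$$

Multiplying the features by $\sqrt{\alpha_0/\alpha}$ makes step-size $\alpha$ reproduce the weight trajectory of step-size $\alpha_0$. We may therefore construct an expanding sequence at a convenient $\alpha_0<\alpha$. Put $\nu=\sqrt{gb}$, so that $\bar\alpha=b\nu$.

**Step 1: an expanding sequence when $\nu>1/10$.** In this case $\alpha>4b\ge2(1-\beta^2)$. Use the scalar features $1,0,1,0,\ldots$.

At even $t$, the weight is multiplied by $1-\alpha_0(1+\beta^2+\cdots+\beta^t)$. At odd $t$, it is multiplied by a number at least one. Choose $\alpha_0\in(2(1-\beta^2),\alpha)$ outside the countable set on which some multiplier vanishes. The even multipliers converge to a number below $-1$, so a sufficiently long initial segment of odd length is expanding.

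**Step 2: an expanding sequence when $\nu\le1/10$.** Since $g\le\nu$, we have $\gamma\ge0.9$. Take $\alpha_0=21\bar\alpha$.

Let $\psi$ be three-periodic with $(\psi_0,\psi_1,\psi_2)=(1,1,0)$. Its trace $\zeta_t=\beta\zeta_{t-1}+\psi_t$, with $\zeta_{-1}=0$, approaches a periodic sequence $\bar\zeta_t\ge0$ geometrically, and

$$\bar\zeta_0=\frac{1+\beta^2}{1-\beta^3}\ge\frac2{3b}.$$

Define $\omega_t=(1+\alpha_0\gamma\psi_{t+1}\bar\zeta_t)^{-1}\in(0,1]$. Then $\omega_1=1$ and

$$\chi:=\gamma(1-\omega_0)\ge\frac{0.9\cdot12.6\,\nu}{1+12.6\,\nu}\ge5\nu.$$

Let $s=\chi/4$. Let $y$ be three-periodic on $\mathbb Z$ with $(y_0,y_1,y_2)=(1,1-s,1)$, and put

$$a_t=y_t-\beta y_{t-1},\qquad\ell_t=\gamma a_{t+1}-a_t.$$

Direct calculation gives

$$\ell_0=-\nu^2-\gamma s,\qquad\ell_1=-\nu^2+(1+\gamma\beta)s,\qquad\ell_2=-\nu^2-\beta s.$$

Since $1+\gamma\beta-\gamma\omega_0-\beta=\nu^2+\chi$, we obtain

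$$G:=\sum_{t=0}^2y_t\omega_t\ell_t\ge-3\nu^2+\chi s-2s^2=\frac{\chi^2}8-3\nu^2>0.\tag{12}$$

We now choose features for which the predictions approach $a_t$. Fix $N$, and redefine $\psi_t=a_t=0$ for $t\ge N$. Starting from $x_0=0$, define

$$\delta_t^\circ=\frac{\gamma a_{t+1}-a_t}{1+\alpha_0\gamma\psi_{t+1}\zeta_t},\qquad x_{t+1}=x_t+\alpha_0\delta_t^\circ\zeta_t.$$

For large $\Theta$, take

$$\theta_0=(\Theta,0),\qquad\varphi_t=\Big(\frac{a_t-\psi_tx_t}\Theta,\ \psi_t\Big).$$

Then $z_t=(O(1/\Theta),\zeta_t)$ for $t<N$. We claim that, as $\Theta\to\infty$,

$$\theta_t=(\Theta+O(1/\Theta),\ x_t+o(1)),\qquad\hat v_t\to a_t,\qquad\delta_t\to\delta_t^\circ.$$

Indeed, the first assertion at time $t$ gives $\hat v_t\to a_t$ and

$$\varphi_{t+1}^\top\theta_t\to a_{t+1}-\alpha_0\psi_{t+1}\zeta_t\delta_t^\circ.$$

These limits give $\delta_t\to\delta_t^\circ$, which gives the first assertion at time $t+1$.

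Apply (3) with $u=0$ and $n=N$. We have $\vartheta_0=\theta_0$ and $\vartheta_{N+1}=\theta_N$, and the limits of $q_t$ are nonnegative. Exchanging the order of summation gives

$$\begin{aligned}
\lim_{\Theta\to\infty}\frac{\|\theta_N\|^2-\|\theta_0\|^2}{2\alpha_0}
&\ge\sum_{j<N}\delta_j^\circ\sum_{t=0}^j\beta^{j-t}a_t\\
&=\sum_{j<N}\delta_j^\circ\big(y_j-\beta^{j+1}y_{-1}\big)=\frac{NG}3+O(1).
\end{aligned}$$

The remainder is bounded independently of $N$. This is because $\delta_j^\circ-\omega_j\ell_j$ decays geometrically for $j<N-1$, and the last term is bounded.

By (12), the limit is positive for large $N$. Also $\varphi_0^\top\theta_0=a_0=b\ne0$. For large $\Theta$, the sequence is therefore expanding and satisfies $\|\varphi_t\|^2\le40/21$. After rescaling to step-size $\alpha$, its features lie in the unit ball.

**Step 3: an ergodic chain.** Take an expanding sequence at step-size $\alpha$, embedded in $\mathbb R^2$. For some $K>N$, keep the features zero through time $K-1$, and set $\varphi_K=-\beta z_{K-1}$. Then $z_K=0$, so $\theta_{K+1}=\theta_K$ whatever feature comes next.

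As $K\to\infty$, we have $z_{K-1}\to0$ and $\theta_K\to\theta_N$. Choose $K$ such that $\|\varphi_K\|\le1$ and

$$\Gamma:=\|\theta_K\|/\|\theta_0\|>1.$$

Let $Q$ be a reflection with $Q\theta_0=\theta_K/\Gamma$. The block $\varphi_0,\ldots,\varphi_K$ maps $\theta_0$ to $\Gamma Q\theta_0$. By orthogonal invariance, the block $Q\varphi_0,\ldots,Q\varphi_K$ maps this vector to $\Gamma^2\theta_0$.

Arrange these $2K+2$ positions as states on a directed cycle. After the second block, insert one state with zero feature and a self-loop of probability $1/2$. The weights and the zero trace are unchanged in that state. The resulting chain is irreducible and aperiodic.

Start at the first position. After $k$ tours, the weight is $\Gamma^{2k}\theta_0$ and the prediction is $\Gamma^{2k}\varphi_0^\top\theta_0$. Tour lengths are i.i.d. with finite mean, so the strong law of large numbers completes the proof. ∎

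### A.4 Proof of Theorem 3

Here $z_{-1}=0$, so $\vartheta_0=\theta_0$. Put

$$s=1-\tfrac92\rho,\qquad B=\frac{\|\theta_0-u\|^2}\alpha+3\rho\sigma^2,\qquad R^2=|f|^2+2B.$$

Combining (6) and (11) gives

$$s\Big(c|D|^2+\frac{|MD|^2}{cC}\Big)\le B+2|f||D|.$$

Multiply by $sc\le2$ and complete the square:

$$\big(sc|D|-|f|\big)^2+\frac{s^2}C|MD|^2\le R^2.$$

Thus $|MD|\le\sqrt C\,R/s$ and $|D|\le2R/s$. By (9), $|\bar\delta|\le4R/s+\sigma$.

Since $1-\gamma\beta\ge b$, we have $C\ge b/(4g)$. Inequality (10) now yields

$$|e|\le\sqrt C\Big(\frac{1+8\rho}sR+2\rho\sigma\Big).$$

Using $(x+2\rho\sigma)^2\le(1+\rho)(x^2+4\rho\sigma^2)$, we obtain

$$|e|^2\le C\,\frac{(1+\rho)(1+8\rho)^2}{s^2}\,(R^2+4\rho\sigma^2).$$

For $0\le\rho\le1/10$, convexity gives $-\log(1-\frac92\rho)\le6\rho$. The fraction is therefore at most $\exp(29\rho)$. Substituting the definition of $R$ proves (5). ∎

### A.5 Proof of Theorem 4

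Identify two-periodic sequences with $\mathbb R^2$, and let $S$ swap the coordinates. The matrix $M^{-1}=(I-\beta S)^{-1}(I-\gamma S)$ is symmetric and positive definite. Its unit eigenvectors and eigenvalues are

$$o_\pm=\frac{(1,\pm1)}{\sqrt2},\qquad\mu_+=\frac{1-\gamma}{1-\beta},\qquad\mu_-=\frac{1+\gamma}{1+\beta}.$$

As in the equality case of the Kantorovich inequality, take $v=\sqrt{\mu_-}\,o_++\sqrt{\mu_+}\,o_-$ and $D=M^{-1}v$. Then

$$\frac{\|v\|^2\|D\|^2}{(v^\top D)^2}=\frac{(\mu_++\mu_-)^2}{4\mu_+\mu_-}=C.$$

Choose a unit vector $\psi\perp D$. Set $\varphi_t=\varepsilon\psi_t$ and $r_{t+1}=v_t-\gamma v_{t+1}$. The residual of the best comparator is the projection of $v$ onto $D$, so its loss per period is $\|v\|^2/C$.

The trace approaches the periodic sequence $\varepsilon(I-\beta S)^{-1}\psi$. Two steps of Algorithm 1 therefore have the form $\theta_{2k+2}=F_k\theta_{2k}+B_k$, where

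$$\lim_kF_k=1-\alpha\varepsilon^2\psi^\top M^{-1}\psi+O(\varepsilon^4),\qquad\lim_kB_k=\alpha\varepsilon\psi^\top D+O(\varepsilon^3)=O(\varepsilon^3).$$

For small $\varepsilon$, the first limit lies in $(0,1)$, and $\theta_{2k}$ converges to a number of size $O(\varepsilon)$. The odd iterates have a limit of the same order. Hence $\limsup_t|\hat v_t|=O(\varepsilon^2)$, and the limiting loss per period is $\|v\|^2+O(\varepsilon^2)$. The ratio exceeds $C'$ for sufficiently small $\varepsilon$. ∎

### A.6 Proof of Theorem 5

(i) The operator $P$ has norm at most one on $L^2(\pi)$. Apply Lemma 1 with $S=P$ and $MD=V-V_{\theta^*}$. The fixed-point condition gives $J=\langle V-V_u,D\rangle_\pi$ for every $u$. By (6),

$$\frac{\|V-V_{\theta^*}\|_\pi^2}{cC}\le2\|V-V_u\|_\pi\|D\|_\pi-c\|D\|_\pi^2\le\frac{\|V-V_u\|_\pi^2}c.$$

(ii) Take $v_t=V(X_t)$ and $k=\tau\lceil\log_2n\rceil$. For the analysis, continue the algorithm up to time $2n$.

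The variables $v_t$, $f_t$ and $m_t$ are uniformly $O(1)$. At any horizon $t\le2n$, inequalities (7) and (11) give $J=O(n)$. They then give

$$\mathbb E\big\|(I-\alpha z_t\varphi_t^\top)\theta_t+\alpha v_tz_t-u\big\|^2=O(\sqrt n).$$

Together with (9), these estimates imply

$$\max_{t\le2n}\mathbb E\|\theta_t\|^2=O(\sqrt n),\qquad\mathbb E\sum_{t<2n}\delta_t^2=O(n).\tag{13}$$

Given $\mathcal F_t$, the law of $X_{t+k}$ is within $1/n$ of $\pi$ in total variation. The squared error of $\theta_t$ at any state is at most $(1/g+\|\theta_t\|)^2$. Convexity and (13) therefore give

$$\mathbb E\|V-V_{\bar\theta}\|_\pi^2\le\frac1n\sum_{t<n}\mathbb E\big(v_{t+k}-\varphi_{t+k}^\top\theta_t\big)^2+O(n^{-1/2}).\tag{14}$$

The expression inside the square equals $e_{t+k}+\varphi_{t+k}^\top(\theta_{t+k}-\theta_t)$. For its second part, (13) gives

$$\frac1n\sum_{t<n}\mathbb E\|\theta_{t+k}-\theta_t\|^2\le\frac{\alpha^2k^2}{b^2n}\,\mathbb E\sum_{t<2n}\delta_t^2=O(k^2/n).$$

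For its first part, the mixing assumption gives

$$\mathbb E\sum_{t\le n+k}f_t^2\le n\|V-V_u\|_\pi^2+O(k).$$

Theorem 3 at horizon $n+k$ then yields

$$\frac1n\sum_{t<n}\mathbb E e_{t+k}^2\le C\|V-V_u\|_\pi^2+O(n^{-1/2}+k/n).$$

Taking square roots in (14) and applying Minkowski's inequality proves the result. ∎
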